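\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\KL}[2]{\mathrm{KL}\left(#1\Vert #2\right)}
\newcommand{\EOT}{\mathrm{EOT}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}

\title{Entropic Barycenter Duality for General Costs\\ by Explicit Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropic optimal transport (EOT) barycenters can be computed by maximizing a concave functional over potentials whose weighted sum is zero. The duality behind this method is the main theorem of Kolesov et al.\ (NeurIPS 2024), who derive it from weak OT duality and Sion's minimax theorem. We prove the same theorem directly from the definitions. Given any admissible potentials, one formula improves them by at least the disagreement between the marginals of their Gibbs plans. A second formula makes these plans exactly feasible, at a price that vanishes with the disagreement. Hence there is no duality gap. The proof needs only the inequalities of Jensen and Cauchy--Schwarz. It uses no earlier duality theorem, no minimax or separation theorem, no compactness in a space of measures or functions, and no existence of optimizers.
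\end{abstract}

\section{Introduction}\label{sec:intro}

An optimal transport (OT) barycenter summarizes several probability distributions by the distribution that is cheapest to reach from all of them \cite{agueh}. A direct search over distributions is difficult, so many solvers add an entropy term and work with a dual problem, whose unknowns are functions.

The solver of Kolesov et al.\ \cite{kolesov} is of this kind. It rests on their main result \cite[Theorem 4.1]{kolesov}: for arbitrary continuous costs, the value of the Entropic OT (EOT) barycenter problem is the supremum of an explicit functional over potentials with zero weighted sum. One inequality is easy. For the other, the published arguments known to us appeal to infinite-dimensional convex analysis, see \S\ref{sec:related}.

\medskip\noindent\textbf{Contributions.} We replace that appeal by a short computation.
\begin{enumerate}
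\item We prove the duality theorem under its original hypotheses, by writing down nearly optimal feasible plans in terms of nearly optimal potentials (\S\ref{sec:duality}). The complete proof is Appendix~\ref{app:main}, together with the one-line inequality of Appendix~\ref{app:aux}.
\item From the same formulas we deduce the existence and uniqueness of the barycenter, the quality bound of \cite{kolesov}, and a linear rate for iterative Bregman projections (\S\ref{sec:consequences}). The duality proof does not depend on these results.
\end{enumerate}

\noindent\textbf{Notations.} The index $k$ runs over $\{1,\dots,K\}$. The sets $\cX,\cX_k,\cY$ are compact subsets of Euclidean spaces, and $\mathrm{d}y$ is Lebesgue measure on $\cY$. We write $\cC(\cdot)$ for continuous functions, $\cP(\cdot)$ for probability distributions, and $\Pi(\bbP,\bbQ)$ for plans with marginals $\bbP$ and $\bbQ$. A density on $\cY$ is identified with its distribution, and $\|\cdot\|_1$ is the $L^1$ (total variation) norm. The entropy of $\mu\in\cP(\cY)$ is $H(\mu)=-\int m\log m\dd y$ if $\mu$ has a density $m$, and $-\infty$ otherwise. For plans with the same first marginal $\bbP$, we use the relative entropy in its conditional form $\KL{\gamma}{\pi}=\int\KL{\gamma(\cdot|x)}{\pi(\cdot|x)}\dd\bbP(x)$.

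\section{Background}\label{sec:background}

We recall the EOT problem (\S\ref{sec:eot}) and the barycenter problem (\S\ref{sec:bary}) in the setting of \cite{kolesov}.

\subsection{Entropic Optimal Transport}\label{sec:eot}

For $\bbP\in\cP(\cX)$, $\bbQ\in\cP(\cY)$, $c\in\cC(\cX\times\cY)$ and $\epsilon>0$, set
\[
\EOT_{c,\epsilon}(\bbP,\bbQ)\defeq\inf_{\gamma\in\Pi(\bbP,\bbQ)}J_c(\gamma),
\qquad
J_c(\gamma)\defeq\int c\dd\gamma-\epsilon\int H\big(\gamma(\cdot|x)\big)\dd\bbP(x).
\]
The \emph{weak entropic $c$-transform} of a potential $f\in\cC(\cY)$ is
\begin{equation}\label{eq:transform}
f^{C}(x)\defeq\inf_{\mu\in\cP(\cY)}\Big\{\int\big(c(x,y)-f(y)\big)\dd\mu(y)-\epsilon H(\mu)\Big\}.
\end{equation}
It equals $-\epsilon\log\int e^{(f(y)-c(x,y))/\epsilon}\dd y$; we reprove this along the way. The \emph{Gibbs plan} $\pi^f$ has first marginal $\bbP$ and conditional densities proportional to $e^{(f(y)-c(x,y))/\epsilon}$.

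\subsection{Entropic OT Barycenter}\label{sec:bary}

Fix $\bbP_k\in\cP(\cX_k)$, costs $c_k\in\cC(\cX_k\times\cY)$ and weights $\lambda_k>0$ with $\sum_k\lambda_k=1$. The barycenter problem is
\begin{equation}\label{eq:primal}
\cL^*\defeq\inf_{\bbQ\in\cP(\cY)}\sum_k\lambda_k\EOT_{c_k,\epsilon}(\bbP_k,\bbQ).
\end{equation}
Call $\gamma=(\gamma_1,\dots,\gamma_K)$ \emph{feasible} if $\gamma_k\in\Pi(\bbP_k,\bbQ)$ for one common $\bbQ$. Then $\cL^*$ is the infimum of $J(\gamma)\defeq\sum_k\lambda_kJ_{c_k}(\gamma_k)$ over feasible tuples.

Call $f=(f_1,\dots,f_K)\in\cC(\cY)^K$ \emph{congruent} if $\sum_k\lambda_kf_k\equiv0$. The dual objective is
\[
\cL(f)\defeq\sum_k\lambda_k\int f_k^{C_k}\dd\bbP_k ,
\]
where $f_k^{C_k}$ is the transform \eqref{eq:transform} for the cost $c_k$. In \cite{kolesov} the $\bbP_k$ are also assumed to be absolutely continuous. We do not need this.

\section{Related works}\label{sec:related}

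\textbf{Proofs of barycenter duality.} The proof in \cite{kolesov} first dualizes each term of \eqref{eq:primal} by the duality theorem for weak OT \cite[Theorem 9.5]{gozlan}. It then exchanges the infimum and the supremum using Sion's theorem \cite{sion} and the weak compactness of $\cP(\cY)$. A last argument restricts the supremum to congruent tuples. This proof is extended to general weak costs in \cite{kolesov2}. Earlier, Li et al.\ \cite{li} proved a form of the duality with two potentials per input, using convex duality in locally convex spaces. Chizat \cite[\S2.3]{chizat} obtains that form from EOT duality and a min-max exchange. In the discrete case, Kroshnin et al.\ \cite[Lemma 1]{kroshnin} also use the minimax theorem.

\medskip\noindent\textbf{The direct method.} The most elementary alternative we know in the literature is to construct a dual maximizer and read the optimal plans off its optimality conditions, as Di Marino and Gerolin \cite{dimarino} do for fixed marginals. For barycenters, Gamage \cite{gamage} recently constructed continuous maximizers. That paper quotes the equality of values from \cite{li}, but its construction would also yield an independent proof. This route uses counterparts of our first two steps. It then has to normalize a maximizing sequence, prove uniform bounds and equicontinuity, apply the Arzel\`a--Ascoli theorem, and identify the limit. We replace this whole stage with formula \eqref{eq:round}. Table~\ref{tab:proofs} summarizes the comparison.

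\begin{table}[h]
\centering\small
\begin{tabular}{ll}
\toprule
\textbf{Argument} & \textbf{What closes the duality gap}\\
\midrule
\cite{li} & convex duality in locally convex spaces\\
\cite{chizat} & EOT duality, minimax theorem, weak compactness\\
\cite{kolesov,kolesov2} & weak OT duality, minimax theorem, weak compactness\\
Direct method, after \cite{dimarino,gamage} & a dual maximizer, found by compactness\\
\midrule
\textbf{This paper} & an explicit feasible tuple of plans\\
\bottomrule
\end{tabular}
\caption{Routes to duality for EOT barycenters.}\label{tab:proofs}
\end{table}

\section{Proposed Proof of Duality}\label{sec:method}

We state the theorem and explain the argument in \S\ref{sec:duality}, and collect its consequences in \S\ref{sec:consequences}.

\subsection{Closing the duality gap}\label{sec:duality}

\begin{theorem}[Dual formulation of the EOT barycenter problem; proof in \ref{app:main}]\label{thm:main}
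In the setting of \S\ref{sec:bary},
\begin{equation}\label{eq:dual}
\cL^*=\sup\Big\{\cL(f)\;:\;f_1,\dots,f_K\in\cC(\cY),\ \ \sum_k\lambda_kf_k=0\Big\}.
\end{equation}
\end{theorem}

This is \cite[Theorem 4.1]{kolesov}. To see why it holds, take a congruent $f$. Its Gibbs plans $\pi^{f_k}$ can fail to be feasible for only one reason: their second marginals $q_k$ may differ. We measure the disagreement by the number $\delta=\delta(f)\ge0$ for which
\begin{equation}\label{eq:delta}
q\defeq e^{\delta}\prod_kq_k^{\lambda_k}
\end{equation}
is a probability density. The proof has three steps.
\begin{enumerate}
\item \emph{Comparison.} The cost of a feasible tuple is $\cL(f)$ plus $\epsilon$ times its average relative entropy with respect to the Gibbs plans. In particular, $\cL(f)\le\cL^*$.
\item \emph{Ascent.} The congruent potentials
\begin{equation}\label{eq:update}
f_k^+\defeq f_k+\epsilon\big(\log(q/q_k)-\delta\big)
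\end{equation}
improve $\cL$ by at least $\epsilon\delta$. So $\delta$ is small when $\cL(f)$ is close to the supremum.
\item \emph{Rounding.} Reweight $\pi^{f_k}$ to have second marginal $q$, add a product measure that restores the first marginal, and normalize. The result is feasible and costs at most $\cL(f)+O(\sqrt\delta)$ as $\delta\to0$, uniformly in $f$.
\end{enumerate}

\noindent\textbf{Relation to prior works.} Step 1 is the Gibbs variational principle. Versions of it appear in \cite[Theorem 2]{mokrov}, \cite[Theorem 4.2]{kolesov} and \cite[Lemma 4.1]{gamage}. The update in Step 2 is one round of the iterative Bregman projections of Benamou et al.\ \cite{benamou}. Its effect on the dual objective is studied in \cite[Lemma 6]{kroshnin} and \cite[Lemma 5.2]{gamage}. Repairing marginals by a rescaling and a rank-one term is an idea of Altschuler, Weed and Rigollet \cite{altschuler}, applied to discrete barycenters in \cite{kroshnin}. There it serves a complexity analysis, and the error is measured in $\ell^1$. Our variant bounds a ratio of densities pointwise, and therefore controls the entropy as well. To our knowledge, its use to prove the duality theorem is new.

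\subsection{Recovering the barycenter and bounding the gap}\label{sec:consequences}

The proof of Theorem~\ref{thm:main} does not assume that a barycenter exists. Existence follows from it, and so does \cite[Theorem 4.2]{kolesov}.

\begin{corollary}[Barycenter and quality of the Gibbs plans; proof in \ref{app:quality}]\label{cor:quality}
Problem \eqref{eq:primal} has a unique minimizer $\bbQ^*$ whenever $\cY$ has positive volume. The EOT plans $\pi_k^*\in\Pi(\bbP_k,\bbQ^*)$ then exist and are unique, and every congruent $f$ satisfies
\[
\cL^*-\cL(f)=\epsilon\sum_k\lambda_k\KL{\pi_k^*}{\pi^{f_k}}\ \ge\ \epsilon\sum_k\lambda_k\KL{\bbQ^*}{q_k}.
\]
\end{corollary}

A second-order estimate of the same rounding improves $\sqrt\delta$ to $\delta$.

\begin{proposition}[The gap is comparable to the disagreement; proof in \ref{app:rate}]\label{prop:rate}
Let $\cY$ have positive volume, and put $B=1+4\exp(20\max_k\|c_k\|_\infty/\epsilon)$. Every congruent $f$ satisfies
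\[
\epsilon\,\delta(f)\le\cL^*-\cL(f)\le B\epsilon\,\delta(f),
\qquad
\cL^*-\cL(f^+)\le\Big(1-\frac1B\Big)\big(\cL^*-\cL(f)\big).
\]
\end{proposition}

Thus iterating \eqref{eq:update} gives linear convergence in value. The rate does not depend on $K$, the weights, or the input distributions.

\medskip\noindent\textbf{Relation to prior works.} A sublinear bound for the discrete barycenter iteration is given in \cite{kroshnin}. With all marginals fixed, linear rates for Sinkhorn's algorithm are known, see, e.g., \cite{carlier,chiarini}. In particular, Chiarini et al.\ \cite{chiarini} also obtain a rate by bounding the relative entropy needed to change one marginal of a plan.

\section{Potential Impact and Limitations}\label{sec:limits}

\textbf{Potential impact.} The topological hypotheses enter the proof only to make the costs and potentials bounded, the volume of $\cY$ finite, and $f^+$ continuous. The same argument therefore proves \eqref{eq:dual} for bounded measurable costs on standard Borel spaces, with bounded measurable potentials and any finite nonzero reference measure in place of $\mathrm{d}y$.

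\medskip\noindent\textbf{Limitations.} The argument is specific to entropic regularization and bounded costs, so it does not cover the general weak costs of \cite{kolesov2}. Its constants grow exponentially in $1/\epsilon$. This is harmless for Theorem~\ref{thm:main}, but makes Proposition~\ref{prop:rate} weak for small $\epsilon$. Like the original statement, Theorem~\ref{thm:main} does not assert that the supremum is attained; for that, see \cite{gamage}.

\appendix

\section{Proofs}\label{app:proofs}

If $\cY$ has zero volume, then $H\equiv-\infty$ and both sides of \eqref{eq:dual} are $+\infty$. So let $\cY$ have positive volume. Dividing the costs, potentials and objectives by $\epsilon$, we also assume that $\epsilon=1$.

\subsection{Auxiliary Statement}\label{app:aux}

We use a classical weak form of Pinsker's inequality. For probability densities $a,b$ with respect to any measure, Cauchy--Schwarz and $1-u\le-\log u$ give
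\begin{equation}\label{eq:pinsker}
\|a-b\|_1^2\ \le\ \|\sqrt a+\sqrt b\|_2^2\,\|\sqrt a-\sqrt b\|_2^2\ \le\ 8\int_{\{a>0\}}a\Big(1-\sqrt{b/a}\Big)\ \le\ 4\,\KL{a}{b}.
\end{equation}
In particular, relative entropy is nonnegative.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $S$ be the supremum in \eqref{eq:dual}. Fix a congruent $f$. The conditional densities and second marginals of its Gibbs plans are
\[
p_k(x,y)=\frac{e^{f_k(y)-c_k(x,y)}}{Z_k(x)},\qquad q_k(y)=\int p_k(x,y)\dd\bbP_k(x),
\]
where $Z_k(x)=\int e^{f_k(y)-c_k(x,y)}\dd y$. These functions are positive and continuous. Let $q=e^\delta\prod_kq_k^{\lambda_k}$ be the probability density \eqref{eq:delta}. Taking logarithms, and then integrating against $q$, we get
\begin{equation}\label{eq:deltaKL}
\sum_k\lambda_k\log\frac{q}{q_k}\equiv\delta,\qquad \sum_k\lambda_k\KL{q}{q_k}=\delta .
\end{equation}
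Put $r_k(x,y)=p_k(x,y)/q_k(y)$ and $\rho_k(x)=\int r_k(x,y)q(y)\dd y$. By these definitions and Fubini's theorem,
\begin{equation}\label{eq:means}
\int r_k(x,y)q_k(y)\dd y=1,\qquad \int r_k(x,y)\dd\bbP_k(x)=1,\qquad \int\rho_k\dd\bbP_k=1 .
\end{equation}

\medskip\noindent\textbf{Step 1: comparison.} Since $\log p_k=f_k-c_k-\log Z_k$, every $\mu\in\cP(\cY)$ satisfies
\[
\int\big(c_k(x,y)-f_k(y)\big)\dd\mu(y)-H(\mu)=-\log Z_k(x)+\KL{\mu}{p_k(x,\cdot)},
\]
where both sides may be $+\infty$. Minimizing over $\mu$ gives $f_k^{C_k}=-\log Z_k$. For a feasible $\gamma$, take $\mu=\gamma_k(\cdot|x)$, integrate against $\lambda_k\bbP_k$ and sum over $k$. The integrals of the $f_k$ cancel, because $f$ is congruent and the second marginals agree. This leaves
\begin{equation}\label{eq:gap}
J(\gamma)=\cL(f)+\sum_k\lambda_k\KL{\gamma_k}{\pi^{f_k}} .
\end{equation}
As $f$ and $\gamma$ are arbitrary, $S\le\cL^*$.

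\medskip\noindent\textbf{Step 2: ascent.} The potentials $f_k^+=f_k+\log(q/q_k)-\delta$ are continuous, and they are congruent by \eqref{eq:deltaKL}. Replacing $f_k$ by $f_k^+$ multiplies $Z_k$ by $e^{-\delta}\rho_k$. By $\log\rho_k\le\rho_k-1$ and \eqref{eq:means},
\begin{equation}\label{eq:ascent}
S\ \ge\ \cL(f^+)\ =\ \cL(f)+\delta-\sum_k\lambda_k\int\log\rho_k\dd\bbP_k\ \ge\ \cL(f)+\delta .
\end{equation}

\medskip\noindent\textbf{Step 3: rounding.} Let $M=\max_k\|c_k\|_\infty$ and $A=e^{4M}$. The density $p_k(x,y)$ is within a factor $e^{2M}$ of $e^{f_k(y)}/\int e^{f_k}$, and hence so is its average $q_k(y)$. Therefore $1/A\le r_k\le A$, whatever $f$ is. By \eqref{eq:means},
\[
|\rho_k(x)-1|=\Big|\int r_k(x,y)\big(q(y)-q_k(y)\big)\dd y\Big|\ \le\ t_k\defeq A\|q-q_k\|_1 .
\]
Define
\begin{equation}\label{eq:round}
\boxed{\ s_k(x,y)=\frac{r_k(x,y)+1+t_k-\rho_k(x)}{1+t_k},\qquad \mathrm{d}\gamma_k=s_k(x,y)\,q(y)\dd y\dd\bbP_k(x).\ }
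\end{equation}
Since $0\le1+t_k-\rho_k\le2t_k$, we have $0<s_k\le r_k+2t_k\le(1+2At_k)\,r_k$. Also, $\int s_kq\dd y=1$ by the definition of $\rho_k$, and $\int s_k\dd\bbP_k=1$ by \eqref{eq:means}. So $\gamma_k\in\Pi(\bbP_k,q)$, the tuple $\gamma$ is feasible, and
\begin{equation}\label{eq:price}
\KL{\gamma_k}{\pi^{f_k}}=\KL{q}{q_k}+\int\log\frac{s_k}{r_k}\dd\gamma_k\ \le\ \KL{q}{q_k}+2At_k .
\end{equation}
By \eqref{eq:pinsker}, \eqref{eq:deltaKL} and the concavity of the square root, $\sum_k\lambda_kt_k\le2A\sqrt\delta$. Thus \eqref{eq:gap} yields
\begin{equation}\label{eq:upper}
\cL^*\ \le\ J(\gamma)\ \le\ \cL(f)+\delta+4A^2\sqrt\delta .
\end{equation}

In particular, $S$ is finite. Combining Step 1 with \eqref{eq:ascent} and \eqref{eq:upper}, we find that every congruent $f$ satisfies
\[
S\ \le\ \cL^*\ \le\ S+4A^2\sqrt{S-\cL(f)} .
\]
The constant $A$ does not depend on $f$, and $\cL(f)$ can be taken arbitrarily close to $S$. Hence $\cL^*=S$.
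\end{proof}

\subsection{Proof of Corollary~\ref{cor:quality}}\label{app:quality}

\begin{proof}
By Theorem~\ref{thm:main}, we can fix congruent $f^n$ with $\cL(f^n)\to\cL^*$. Let $\gamma^m$ be any feasible tuples with finite costs $J(\gamma^m)\to\cL^*$. By \eqref{eq:pinsker} and \eqref{eq:gap},
\[
\sum_k\lambda_k\|\gamma_k^m-\pi^{f_k^n}\|_1^2\le4\big(J(\gamma^m)-\cL(f^n)\big)\longrightarrow0\qquad(m,n\to\infty).
\]
So $(\gamma_k^m)_m$ and $(\pi^{f_k^n})_n$ are Cauchy in total variation and have a common limit $\pi_k^*$. The tuple $\pi^*$ is feasible and does not depend on the choice of $(\gamma^m)$.

Fix a congruent $f$. The densities $\mathrm{d}\gamma_k^m/\mathrm{d}\pi^{f_k}$ converge in $L^1(\pi^{f_k})$, hence almost everywhere along a subsequence. As $u\log u\ge-1$, Fatou's lemma and \eqref{eq:gap} give $J(\pi^*)\le\cL^*$. Therefore the common second marginal $\bbQ^*$ is a barycenter and the $\pi_k^*$ are EOT plans.

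If $\bbQ$ is any barycenter, we may choose all $\gamma_k^m$ in $\Pi(\bbP_k,\bbQ)$, which forces $\bbQ=\bbQ^*$. Taking a constant sequence $\gamma^m$ shows that the optimal plans are unique. The stated equality is \eqref{eq:gap} with $\gamma=\pi^*$. The stated inequality holds because passing to marginals does not increase relative entropy (Jensen's inequality for $u\log u$).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

\begin{proof}
Keep the notation of Appendix~\ref{app:main}, so that $B=1+4A^5$. We have
\[
(1+t_k)(s_k-r_k)=t_k(1-r_k)+(1-\rho_k)
\]
and $|1-r_k|\le A-1$. Hence $|s_k-r_k|\le At_k$. Both $s_k$ and $r_k$ have integral $1$ with respect to $\sigma_k=\bbP_k\otimes q$. Using $\log u\le u-1$ and then \eqref{eq:pinsker},
\[
\int\log\frac{s_k}{r_k}\dd\gamma_k\le\int s_k\Big(\frac{s_k}{r_k}-1\Big)\dd\sigma_k=\int\frac{(s_k-r_k)^2}{r_k}\dd\sigma_k\le A^3t_k^2\le4A^5\,\KL{q}{q_k}.
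\]
Insert this into the equality in \eqref{eq:price}. Then \eqref{eq:deltaKL} and \eqref{eq:gap} give $\cL^*-\cL(f)\le B\delta$. By \eqref{eq:ascent}, $\delta\le\cL(f^+)-\cL(f)\le\cL^*-\cL(f)$. Both claims follow.
\end{proof}

\end{document}
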